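\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\bo{\mathring{\beta}}
\def\Mo{\mathring{M}}
\def\hM{\hat{M}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\mA{\mathcal{A}}
\def\tr{\mathrm{tr}\,}

\title{Safe Merger For Sparse Prediction In Normal Linear Models\\
With High-dimensional Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Methods that merge levels of factors return small models, but they can predict much worse than least squares or the Group Lasso. We show how to remove this danger in the normal linear model with known variance, for every design and every model selector. Our algorithm, called SAMER for SAfe MERger, runs the selector a second time on a slightly shifted response. It then returns either the refitted sparse model or a benchmark fit chosen by the user. At every parameter value, the expected amount by which its in-sample loss exceeds that of the benchmark is below a prescribed constant, whatever the number of candidate models. If the selector is consistent, so is SAMER, provided that the loss of the benchmark, in units of the noise variance, is of larger order than the true model dimension plus $\sqrt d\log d$, where $d$ is the rank of the design. The term $\sqrt d$ is unavoidable for general benchmarks. It disappears for Lipschitz benchmarks, such as the Group Lasso, under a condition on the Jacobian. In particular, any consistent selector gives an estimator that beats least squares at every parameter value and has the oracle property, if the true model saves a diverging number of dimensions and the signal obeys a mild upper bound.
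\end{abstract}

\section{Introduction}

A factor with many levels brings many parameters into a regression model, and a natural way to simplify the model is to merge levels with equal effects. As in \citet{glamer}, we use the name ``partition selection'' for the joint choice of continuous predictors and of partitions of levels.

Several algorithms for this task are available. CAS-ANOVA \citep{bondell} and SCOPE \citep{stokell} penalize differences of coefficients, and DMR \citep{dmr} clusters levels greedily. GLAMER \citep{glamer} merges levels with close Group Lasso \citep{yuanlin} estimates. Its consistency theorem allows the number of parameters $p$ to exceed the sample size $n$. Later work includes PDMR \citep{pdmr} and exact fusion by integer programming \citep{wang,behdin}.

Consistency theorems assume that the true effects form well separated clusters, and the analyst does not know whether they do. In the experiments of \citet{glamer} the merged models were much smaller than those of the Group Lasso, but they predicted somewhat worse. Section~\ref{sec:ex} shows that the loss can be very large. Classical theory suggests that it is unavoidable: in fixed dimension, the maximal risk of any consistent selector, divided by the risk of least squares, tends to infinity \citep{yang,leeb}.

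One would like to report the merged model only when it predicts at least as well as a trusted benchmark. The difficulty is that the model was chosen from the same data. A comparison of $C_p$ values ignores the search \citep{tibshirani,mikkelsen}. Adding noise before selection gives an estimate of the risk of a noisier procedure \citep{tian}. General results on estimator selection and aggregation \citep{leung,bgh,bellec} charge each model the logarithm of its inverse prior weight. For partitions of $L$ levels into a fixed number $K$ of clusters, this charge is of order $L\log K$, while the whole risk of least squares is $L$.

We avoid any charge for the number of models. Our contributions, all for the normal linear model and the in-sample squared error, are the following. The noise variance is one unless stated otherwise.

1. We propose SAMER, which needs two runs of an arbitrary selector. For every design, benchmark and parameter value, the expected positive part of its loss minus the loss of the benchmark is below a constant fixed by the user (Theorem~\ref{thm:safe}).

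2. We prove that SAMER inherits the consistency of the selector, with no further condition on the separation of clusters, once the true model predicts sufficiently better than the benchmark (Theorem~\ref{thm:cons}). For an arbitrary benchmark, it is enough that its loss is of larger order than the true dimension plus $\sqrt d\log d$, where $d$ is the rank of the design. For a Lipschitz benchmark with a controlled Jacobian, the condition does not involve $d$. We verify it for the Group Lasso in a setting that allows $p\gg n$.

3. We obtain an estimator whose risk is below that of least squares everywhere and which has the oracle property. The latter needs a consistent selector, a diverging number of saved dimensions and a mild bound on the signal. We also obtain confidence balls that are valid everywhere and whose radius has the optimal order wherever the selector is consistent. For the least squares benchmark we treat unknown variance as well.

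4. We prove two lower bounds. The term $\sqrt d$ cannot be removed for general benchmarks. For least squares, the number of saved dimensions has to diverge if consistency is required uniformly over a large ball of parameters.

The next section defines the model and the algorithm. Section~\ref{sec:main} contains the results with their proofs, and Section~\ref{sec:ex} applies them to a single factor.

\section{Models and the algorithm}

We observe
\begin{equation}\label{model}
y=\mu+\varepsilon,\qquad \mu=X\bo,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $X=[\mathbf 1,X_1,\ldots,X_r]$ is a fixed $n\times p$ matrix. The block $X_k$ has $p_k$ columns, which are either the dummy variables of a factor or one continuous predictor. No relation between $p$ and $n$ is assumed. Except in Proposition~\ref{prop:sigma}, $\sigma$ is known and we rescale so that $\sigma=1$.

The loss of a fit $\delta=\delta(y)\in\R^n$ is $\|\delta-\mu\|^2$. A {\it benchmark} is any measurable fit $f$. We measure the harm done by using $\delta$ instead of $f$ by the {\it excess}
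$$
\mathcal E(\delta,f)=\E\left(\|\delta-\mu\|^2-\|f-\mu\|^2\right)_+ .
$$
The excess bounds the difference of risks from above. Because of the positive part, gains on some samples cannot compensate for losses on others.

We call a fit {\it regular} if it takes values in the column space of $X$ and is a Lipschitz function of $y$ with constant at most $2$.

\medskip
\noindent{\bf Examples.} Least squares is regular. So is $f=X\hat\beta$, where $\hat\beta$ minimizes $\|y-X\beta\|^2/2$ plus a fixed convex penalty. Indeed, the optimality conditions at two responses give $\|f-f'\|^2\le (y-y')^T(f-f')$. This covers ridge regression, the Lasso and the Group Lasso, whose Jacobians are known in closed form \citep{vaiter}. The Group Lasso tuned by cross-validation need not be regular, but it is still a benchmark.

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $P$ be the orthogonal projection on the column space of $X$, and let $d$ be the rank of $X$.

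A model $M$ specifies a partition of the levels of each factor and a subset of the continuous predictors. It determines a subspace $V_M$ of the column space of $X$, with orthogonal projection $\Pi_M$ and dimension $|M|$. The model determined by $\bo$ is $\Mo$. We call $\Pi_{\Mo}y$ the {\it oracle fit}, and $m=d-|\Mo|$ the number of saved dimensions. The proofs use only that the models form a countable family of subspaces and that $\mu\in V_{\Mo}$. So they cover ordinary variable selection too.

A {\it selector} $\hM$ is any measurable map from $\R^n$ to the models. If it uses auxiliary randomness, such as a division into folds, this is drawn once and then held fixed.

\subsection{The algorithm}

Fix a regular fit $g$, a number $\kappa\ge6$ and a tolerance $\eta$. The tolerance is a positive measurable function on $\R^n$. It can be taken constant everywhere except in Proposition~\ref{prop:dom}. For a model $M$ put
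\begin{equation}\label{shift}
u=\Pi_My-g(y),\qquad \rho=\sqrt{\kappa^2+\|u\|^2},\qquad T_My=y-u/\rho .
\end{equation}
Thus $T_M$ moves the response by a vector of length less than one, in the direction that leads from the sparse fit to $g$. Let $D=\Pi_M-\nabla g(y)$ be the Jacobian of $u$, which exists almost everywhere, and let $\tilde\eta=\eta(T_My)$. Define
\begin{eqnarray*}
G_M&=&\|\Pi_My-\mu\|^2-\|g(y)-\mu\|^2,\\
S_M&=&\|y-\Pi_My\|^2-\|y-g(y)\|^2+2\,\tr D,\\
U_M&=&S_M+2\|D\|_F^2/\rho+2\rho\log(2\rho/\tilde\eta).
\end{eqnarray*}
Here $G_M$ is the unknown difference of losses. The statistic $S_M$ is its unbiased estimate \citep{stein} when $M$ is fixed in advance, and $U_M$ adds a margin.

SAMER is given in Algorithm~\ref{alg}. It trusts $U_M$ as an upper bound on $G_M$ only if the selector returns the same model at $y$ and at $T_My$. Variant R compares the sparse fit directly with a regular benchmark. Variant A handles an arbitrary benchmark. It first bounds the distance from the sparse fit to $\mu$ by a radius $R$, and then uses the triangle inequality.

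\begin{algorithm}[tb]
\caption{SAMER}\label{alg}
\textbf{Input}: $y$, $X$, a selector $\hM$, a benchmark $f$, a tolerance $\eta$.\\
Variant R ($f$ regular): $g=f$ and $\kappa\ge6$.\\
Variant A ($f$ arbitrary, $\eta$ constant): $g(y)=Py$ and $\kappa=6\sqrt d$.
\begin{algorithmic}
\STATE {\bfseries Step 1: Selection}
\STATE \quad $M=\hM(y)$;
\STATE {\bfseries Step 2: Second run}
\STATE \quad call $M$ stable if $\hM(T_My)=M$;
\STATE {\bfseries Step 3: Comparison}
\STATE \quad Variant R: accept $M$ if it is stable and $U_M\le0$;
\STATE \quad Variant A: let $R^2=\left(U_M+d+\kappa\log(\kappa/\eta)\right)_+$,
\STATE \qquad\quad accept $M$ if it is stable and $\|f(y)-\Pi_My\|\ge2R$.
\end{algorithmic}
\textbf{Output}: $M$ and $\delta=\Pi_My$ if $M$ is accepted, and $\delta=f(y)$ otherwise.
\end{algorithm}

\section{Sufficient and necessary conditions for safe and consistent selection}\label{sec:main}

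Let $\mA$ be the event that the selected model $\hM=\hM(y)$ is stable. The first part of the next lemma says that $U_{\hM}$ is a valid bound on this event. The second part will show that a consistent selector is automatically stable.

\begin{lemma}\label{lem}
Consider model \eqref{model} with $\sigma=1$, any selector, a regular $g$ and $\kappa\ge6$.

(i) We have
$$
\E\left[(G_{\hM}-U_{\hM})_+\mathbf 1_{\mA}\right]\le\E\eta(y),\qquad
\Pr\left(\mA,\;G_{\hM}>U_{\hM}\right)\le\frac{e}{2\kappa}\,\E\eta(y).
$$

(ii) Fix a model $M$ and let $\alpha=\Pr(\hM(y)\ne M)$. Then for every $s>0$
\begin{eqnarray}
&&\Pr\left(\hM(T_My)\ne M\right)\le e^{1+s}\sqrt\alpha+\Pr\left(\|D\|_F^2>s\rho^2\right),\label{stab}\\
&&\Pr\left(|G_M-S_M|>2(1+s)\rho+2\|D\|_F^2/\rho\right)\le2e^{-s}.\label{dev}
\end{eqnarray}
\end{lemma}

\begin{proof}
Fix $M$ and let $v=u/\rho$. The map $u$ is Lipschitz with constant $3$, and $w\mapsto w/\sqrt{\kappa^2+\|w\|^2}$ is Lipschitz with constant $1/\kappa$. So $v$ is Lipschitz with constant $1/2$. By the contraction principle, $y\mapsto y\mp v(y)$ are bi-Lipschitz bijections of $\R^n$. Put
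$$
L_M^{\pm}=\det(I\mp\nabla v)\exp\left(\pm\varepsilon^Tv-\|v\|^2/2\right).
$$
The exponential is the ratio of the $N(\mu,I_n)$ densities at $y\mp v$ and at $y$. The change of variables formula for Lipschitz maps \citep[Section 3.3]{evans} gives, for every measurable $H\ge0$,
\begin{equation}\label{change}
\E\left[L_M^{\pm}\,H(y\mp v(y))\right]=\E H(y).
\end{equation}
In particular $\E L_M^\pm=1$.

Next we bound $L_M^\pm$ from below. If $\|B\|_{op}\le1/2$, then $|\tr B^j|\le2^{2-j}\|B\|_F^2$ for $j\ge2$. Hence
$$
\log\det(I-B)=-\sum_{j\ge1}\tr B^j/j\ge-\tr B-\|B\|_F^2 .
$$
Almost everywhere $\nabla v=\rho^{-1}(I-uu^T/\rho^2)D$. Therefore $\|\nabla v\|_F\le\|D\|_F/\rho$ and $|\tr\nabla v-\rho^{-1}\tr D|\le3/\rho\le1/2$. Also $\|v\|\le1$. Expanding the squares in $G_M$ shows that $G_M-S_M=2(\varepsilon^Tu-\tr D)$. Together these facts give
\begin{equation}\label{key}
\log L_M^\pm\ge\pm\frac{G_M-S_M}{2\rho}-1-\frac{\|D\|_F^2}{\rho^2}.
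\end{equation}

We prove (i). From \eqref{key} and the inequality $1+\log x\le x$,
\begin{equation}\label{point}
G_M-U_M\le2\rho\left(1+\log\frac{\tilde\eta L_M^+}{2\rho}\right)\le\tilde\eta L_M^+ .
\end{equation}
This holds almost surely for all models at once. On $\mA$ the selected model satisfies $\hM(T_My)=M$. So \eqref{change} yields
\begin{eqnarray}
\E\left[\tilde\eta L_{\hM}^+\mathbf 1_{\mA}\right]&\le&\sum_M\E\left[L_M^+\,\eta(T_My)\,\mathbf 1\{\hM(T_My)=M\}\right]\nonumber\\
&=&\sum_M\E\left[\eta(y)\,\mathbf 1\{\hM(y)=M\}\right]=\E\eta(y).\label{sum}
\end{eqnarray}
The first claim follows from \eqref{point} and \eqref{sum}. If $G_M>U_M$, then \eqref{point} forces $\tilde\eta L_M^+>2\kappa/e$. The second claim now follows from \eqref{sum} and Markov's inequality.

We prove (ii). Let $F=\{\hM(T_My)\ne M,\ \|D\|_F^2\le s\rho^2\}$. Adding the two inequalities \eqref{key} gives $L_M^+L_M^-\ge e^{-2-2s}$ on $F$. By the Cauchy--Schwarz inequality and \eqref{change},
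$$
\Pr(F)\le e^{1+s}\left(\E[L_M^+\mathbf 1_F]\;\E L_M^-\right)^{1/2}\le e^{1+s}\sqrt\alpha .
$$
This proves \eqref{stab}. Finally, \eqref{dev} follows from \eqref{key} and $\Pr(L_M^\pm>e^s)\le e^{-s}$.
\end{proof}

The sum in \eqref{sum} takes the place of a union bound. After the change of variables its terms refer to disjoint events, so the number of models plays no role. We can now state the first main result.

\begin{theorem}\label{thm:safe}
Consider model \eqref{model} with $\sigma=1$. For every $X$, every $\bo$ and every selector, the output of SAMER satisfies
$$
\mathcal E(\delta,f)\le\E\eta(y)\ \ \text{in Variant R},\qquad
\mathcal E(\delta,f)\le4\eta\ \ \text{in Variant A}.
$$
\end{theorem}

\begin{proof}
If the model is not accepted, then $\delta=f$. If it is accepted in Variant R, then $\mA$ holds and the difference of losses is $G_{\hM}\le G_{\hM}-U_{\hM}$. So Lemma~\ref{lem}(i) gives the claim.

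In Variant A let $a=\|\Pi_{\hM}y-\mu\|$ and $Y=\|P\varepsilon\|^2-d-\kappa\log(\kappa/\eta)$. Since $a^2=G_{\hM}+\|P\varepsilon\|^2$, we have
\begin{equation}\label{radius}
a^2-R^2\le(G_{\hM}-U_{\hM})+Y.
\end{equation}
For $0\le t\le1/4$ we have $\E\exp(t(\chi_d^2-d))\le\exp(2dt^2)$. With $t=1/\kappa$ this gives
\begin{equation}\label{chi}
\E e^{Y/\kappa}\le e^{1/18}\eta/\kappa .
\end{equation}
As $Y_+\le\kappa e^{Y/\kappa-1}$, we get $\E Y_+\le\eta$. So Lemma~\ref{lem}(i) implies $\E[(a^2-R^2)_+\mathbf 1_{\mA}]\le2\eta$.

If the model is accepted, then $\|f-\mu\|\ge(2R-a)_+$. The difference of losses is then nonpositive for $a\le R$. It is at most $4R(a-R)$ for $R<a\le2R$, and at most $a^2$ for $a>2R$. In each case it is at most $2(a^2-R^2)_+$.
\end{proof}

The closest earlier procedure that we know is that of \citet{trippe}. They also leave a default estimate only when a confidence bound shows that an alternative has smaller loss. Their bounds are built for affine estimates, whereas a refit after selection is discontinuous. \citet{bellec-zhang} control the error of Stein's estimate and use it to choose among Lipschitz estimators. Identity \eqref{change} is a finite-dimensional case of the formula of \citet{ramer}. Rerunning a selector on perturbed data is used by \citet{ye} to estimate degrees of freedom. The idea that a clear-cut selection should need little correction underlies the locally simultaneous inference of \citet{zrnic}, which corrects over a set of plausible selections. Here a single extra run is enough.

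\subsection{Sufficient conditions for selection consistency}

A rule that never accepts would also satisfy Theorem~\ref{thm:safe}. We now show that SAMER accepts the true model. Limits are taken along any sequence of problems, in which $n$, $X$, $\bo$ and all inputs of the algorithm may vary. The quantities $u$, $\rho$, $D$ and $\tilde\eta$ are evaluated at $\Mo$.

\begin{theorem}\label{thm:cons}
Consider model \eqref{model} with $\sigma=1$. Suppose that $\Pr(\hM\ne\Mo)\to0$ and $\eta\le1$, and that one of the following holds.

(a) Variant A is used and
$$
\frac{\|f-\mu\|^2}{|\Mo|+\sqrt d\log(2d/\eta)}\to\infty\quad\text{in probability}.
$$

(b) Variant R is used, $\|D\|_F=O_P(\rho)$ and
$$
\frac{\|f-\mu\|^2-\|\Pi_{\Mo}y-\mu\|^2}{\rho\log(\rho/\tilde\eta)}\to\infty\quad\text{in probability}.
$$

(c) Variant R is used with $\kappa=6\sqrt d$ and constant $\eta$, and the risk $\mathcal R=\E\|f-\mu\|^2$ satisfies
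$$
\frac{\mathcal R-|\Mo|}{\sqrt{d+\mathcal R}\,\log(2(d+\mathcal R)/\eta)}\to\infty .
$$
Then, with probability tending to one, SAMER accepts $\Mo$ and returns the oracle fit.
\end{theorem}

\begin{proof}
The matrix $D$ has rank at most $d$ and operator norm at most $3$. In cases (a) and (c) we thus have $\|D\|_F^2\le9d\le\rho^2$. So $\|D\|_F=O_P(\rho)$ in all three cases. Taking the limit in \eqref{stab} and then letting $s\to\infty$, we see that $\Mo$ is selected and stable with probability tending to one. It remains to check Step 3.

In case (a) we have $S_{\Mo}=\|u\|^2-2m$ with $\|u\|^2\sim\chi_m^2$, and $\|D\|_F^2=m$. Hence $6\sqrt d\le\rho=O_P(\sqrt d)$ and
\begin{equation}\label{size}
U_{\Mo}+d+\kappa\log\frac\kappa\eta=|\Mo|+O_P(\sqrt d)+2\rho\log\frac{2\rho}\eta+\kappa\log\frac\kappa\eta .
\end{equation}
So both $R^2$ and $\|\Pi_{\Mo}y-\mu\|^2$ are $O_P(|\Mo|+\sqrt d\log(2d/\eta))$. The assumption and the triangle inequality give $\|f-\Pi_{\Mo}y\|\ge2R$ with probability tending to one.

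In case (b), inequality \eqref{dev} gives
$$
U_{\Mo}=G_{\Mo}+O_P(\rho)+2\rho\log(2\rho/\tilde\eta).
$$
Since $\log(\rho/\tilde\eta)>1$, the assumption makes this negative with probability tending to one.

In case (c) we have $\E G_{\Mo}=|\Mo|-\mathcal R$, and eventually $|\Mo|\le\mathcal R$. The gradient of $G_{\Mo}$ is $2\Pi_{\Mo}\varepsilon-2(\nabla f)^T(f-\mu)$. By the Gaussian Poincar\'e inequality, its variance is at most $8|\Mo|+32\mathcal R$. Moreover $\E\rho^2\le36d+4\mathcal R$. By the inequalities of Chebyshev and Markov, the condition in (b) holds.
\end{proof}

Theorem~\ref{thm:cons} assumes consistency only at the actual parameter and the actual noise level. So any consistency result for the selector, such as \citet[Proposition 2]{glamer}, can be used with its separation constant unchanged. The remaining condition asks that the oracle fit beats the benchmark by a margin. Some such condition is needed, since a procedure with small excess cannot prefer a clearly worse fit.

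In (b) with $\kappa=6$ the margin is the distance between the two fits times a logarithm. For $f=Py$ and fixed $\eta$ we have $-G_{\Mo}\sim\chi^2_m$, $\rho^2=36-G_{\Mo}$ and $\|D\|_F^2=m$. In this case (b) holds as soon as $m\to\infty$.

Next we verify (b) for the Group Lasso. Let $w_k=(\sqrt{p_k}+\sqrt{2\log(rn)})^2$ and $w(A)=\sum_{k\in A}w_k$. Let $f=X\hat\beta$, where
\begin{equation}\label{gl}
\hat\beta\in\arg\min_\beta\left\{\|y-X\beta\|^2/2+2\sum_{k=1}^r\sqrt{w_k}\,\|X_k\beta_k\|\right\}.
\end{equation}
Put $\mathcal S=\{k:\bo_k\ne0\}$ and $\hat{\mathcal S}=\{k:X_k\hat\beta_k\ne0\}$. Let $P_k$ be the projection on the columns of $X_k$, and let $C=I-\mathbf 1\mathbf 1^T/n$. We use the upper sparse eigenvalue
$$
\phi=\max\left\{1,\ \max_{A:\,w(A)\le2n}\Big\|\sum_{k\in A}CP_kC\Big\|_{op}\right\}.
$$

\begin{proposition}\label{prop:gl}
Use Variant R with benchmark \eqref{gl}, $\kappa=6$ and a fixed $\eta\le1$. Then $\E\|\delta-\mu\|^2\le\E\|X\hat\beta-\mu\|^2+\eta$ for every $\bo$. If moreover
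$$
\Pr(\hM\ne\Mo)\to0,\quad \Pr(\mathcal S\subseteq\hat{\mathcal S})\to1,\quad \phi=O(1),\quad |\Mo|=o\left(\min\{n,w(\mathcal S)\}\right),
$$
then SAMER accepts $\Mo$ with probability tending to one.
\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{thm:safe}. For the second we bound the size of $\hat{\mathcal S}$ by the loss, as in \citet{lounici}. Since $|\Mo|\ge1$, we have $n\to\infty$. By Gaussian concentration, with probability at least $1-1/n$ we have $\|P_kC\varepsilon\|\le\sqrt{w_k}$ for all $k$. We work on this event and write $\ell=\|f-\mu\|^2$.

The optimality conditions give $y-f=C(y-f)$, and $\|P_k(y-f)\|=2\sqrt{w_k}$ for $k\in\hat{\mathcal S}$. Hence $\|P_kC(f-\mu)\|^2\ge w_k$ for $k\in\hat{\mathcal S}$. Summing, we get $w(A)\le\phi\ell$ whenever $A\subseteq\hat{\mathcal S}$ is a singleton or has $w(A)\le2n$. If $w(\hat{\mathcal S})>2n$, then some such $A$ has $w(A)\ge n$. Therefore
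$$
\min\{n,w(\hat{\mathcal S})\}\le\phi\ell .
$$
It follows that $\ell/|\Mo|\to\infty$ in probability. So both $-G_{\Mo}$ and $\rho^2$ equal $\ell(1+o_P(1))$.

The derivative of a Lipschitz map vanishes almost everywhere on its zero set. We apply this, for each $A$, to the component of $f$ orthogonal to $\mathbf 1$ and to the blocks $X_k$, $k\in A$. It shows that almost surely $\nabla f$ has rank at most $\min\{n,1+\sum_{k\in\hat{\mathcal S}}p_k\}$, which is at most $1+\phi\ell$. Since $\|\nabla f\|_{op}\le1$, we get $\|D\|_F^2\le2|\Mo|+2+2\phi\ell=O_P(\rho^2)$. Theorem~\ref{thm:cons}(b) now applies.
\end{proof}

The last assumption holds, for instance, if each active factor has a bounded number of clusters and $1\le|\mathcal S|=o(n)$.

When the comparison is with the risk of least squares, even the constant $\eta$ can be removed. We pay for it with a very small amount of Stein shrinkage.

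\begin{proposition}\label{prop:dom}
Let $d\ge3$. Use Variant R with $\kappa=6$ and
$$
f(y)=\left(1-\frac1{d+\|Py\|^2}\right)Py,\qquad \eta(y)=\frac{d}{4(d+\|Py\|^2)} .
$$
Then $\E\|\delta-\mu\|^2<d=\E\|Py-\mu\|^2$ for every $\bo$ and every selector. If moreover $\Pr(\hM\ne\Mo)\to0$, $m\to\infty$ and $\log(1+\|\mu\|^2/d)=o(\sqrt m)$, then $\Pr(\delta=\Pi_{\Mo}y)\to1$.
\end{proposition}

\begin{proof}
Let $q=Py/(d+\|Py\|^2)$. Then $\|q\|\le1/(2\sqrt d)$ and $\|\nabla q\|_{op}\le1/d$, so $f=Py-q$ is regular. Stein's formula \citep{stein} gives
$$
\E\|f-\mu\|^2=d+\E\left(\|q\|^2-2\,\tr\nabla q\right)\le d-\E\frac{2d-5}{d+\|Py\|^2}.
$$
As $2d-5>d/4$, the first claim follows from Theorem~\ref{thm:safe}.

At the true model $u=q-(P-\Pi_{\Mo})\varepsilon$. So $\rho^2=m(1+o_P(1))$ and $\|D\|_F\le\sqrt m+1$. Moreover
$$
-G_{\Mo}\ge\|(P-\Pi_{\Mo})\varepsilon\|^2-\|P\varepsilon\|/\sqrt d=m(1+o_P(1)).
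$$
Finally $\|PT_{\Mo}y\|\le\|\mu\|+\|P\varepsilon\|+1$, so $\log(1/\tilde\eta)\le\log(1+\|\mu\|^2/d)+O_P(1)$. Thus Theorem~\ref{thm:cons}(b) applies.
\end{proof}

The conflict between consistent selection and minimax risk \citep{yang,leeb} therefore disappears in this regime. For a single submodel fixed in advance, positive-part Stein rules already combine minimaxity with exact restrictions \citep{sclove}. \citet{george} gave minimax estimators that shrink towards several subspaces, and \citet{zhou} gave minimax estimators with exact zeros. Proposition~\ref{prop:dom} allows all partitions at once and keeps the consistency of any given selector.

The radius computed in Variant A also defines a confidence set.

\begin{proposition}\label{prop:ball}
Fix $\alpha\in(0,1)$ and use Variant A with $\eta=\alpha\sqrt d$. On $\mA$, let $\mathcal B$ be the ball with centre $\Pi_{\hM}y$ and radius $R$. Otherwise, let it be the ball with centre $Py$ and squared radius $d+\kappa\log(6/\alpha)$. Then $\Pr(\mu\in\mathcal B)\ge1-\alpha$ for every $\bo$ and every selector. If $\Pr(\hM\ne\Mo)\to0$, then the squared radius of $\mathcal B$ is $|\Mo|+O_P(\sqrt d)$.
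\end{proposition}

\begin{proof}
By \eqref{radius}, if $\mu\notin\mathcal B$, then either $Y>0$, or $\mA$ holds and $G_{\hM}>U_{\hM}$. By \eqref{chi} and Lemma~\ref{lem}(i), this has probability at most $(e^{1/18}+e/2)\eta/\kappa<\alpha$. The second claim follows from \eqref{stab} and \eqref{size}, in which both logarithms are now $O_P(1)$.
\end{proof}

The order $|\Mo|+\sqrt d$ agrees with the lower bounds of \citet{li} and \citet{baraud}, which hold even for a model fixed in advance. The construction of \citet{baraud} divides $\alpha$ among the models. For most partitions of $L$ levels, its squared radius is therefore of order at least $L$.

We end this subsection with unknown variance and the least squares benchmark. Let $\nu=n-d\ge3$. For a model with $m_M=d-|M|\ge1$ put
$$
z_M=(P-\Pi_M)y,\quad z=(I-P)y,\quad t=\frac{\sqrt{\min(m_M,\nu)}}{m_M},\quad x=\frac{t(1+t)\|z_M\|^2}{\|z\|^2}.
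$$
When $x<1$, replace \eqref{shift} by
$$
T_My=\Pi_My+(1+t)z_M+\sqrt{1-x}\;z,
$$
and let $J_M=(1+t)^{m_M}(1-x)^{(\nu-2)/2}$. For $M=\hM(y)$, return $\delta=\Pi_My$ if $m_M\ge1$, $x<1$, $\hM(T_My)=M$ and $J_M\ge1/(t\eta)$. Otherwise return $\delta=Py$. This rule does not use $\sigma$.

\begin{proposition}\label{prop:sigma}
Let $\eta\in(0,1]$ be constant. For every $\bo$, every $\sigma$ and every selector, the above rule satisfies $\mathcal E(\delta,Py)\le\eta\sigma^2$. If $\Pr(\hM\ne\Mo)\to0$ and $\sqrt{\min(m,\nu)}/\log(2m/\eta)\to\infty$, then $\Pr(\delta=\Pi_{\Mo}y)\to1$.
\end{proposition}

\begin{proof}
The map $T_M$ multiplies $z_M$ by $1+t$. It lowers $\|z\|^2$ by $t(1+t)\|z_M\|^2$ and keeps the direction of $z$. So it is a diffeomorphism from $\{x<1\}$ onto $\{z\ne0\}$, with Jacobian determinant $J_M$. With $g=Py$ we have $G_M=\|z_M\|^2-2\varepsilon^Tz_M$, and a direct expansion gives $\|y-\mu\|^2-\|T_My-\mu\|^2=tG_M$. Hence $\E[L_MH(T_My)]=\E H(y)$ holds with
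$$
L_M=J_M\exp\left(tG_M/(2\sigma^2)\right)\mathbf 1\{x<1\}.
$$
If $M$ is accepted, then $(G_M)_+/\sigma^2\le t^{-1}\exp(tG_M/(2\sigma^2))\le\eta L_M$. Summing over the models as in \eqref{sum} proves the first claim.

Let $h=\min(m,\nu)$, so that $tm=\sqrt h$ and $t\le h^{-1/2}$. At the true model we have $G_{\Mo}=-\|z_{\Mo}\|^2$, $\|z_{\Mo}\|^2\sim\sigma^2\chi_m^2$ and $\|z\|^2\sim\sigma^2\chi_\nu^2$. Thus $x=(\sqrt h/\nu)(1+O_P(h^{-1/2}))$, which tends to zero in probability. Since $mt^2\le1$ and $\nu x^2=O_P(1)$, Taylor's formula gives
$$
\log J_{\Mo}=\sqrt h/2+O_P(1),\qquad \log L_{\Mo}=O_P(1).
$$
As $1/t\le m$, the condition on $J_{\Mo}$ holds with probability tending to one. With $\alpha=\Pr(\hM\ne\Mo)$ and any $s>0$, we also have
$$
\Pr\left(x<1,\ \hM(T_{\Mo}y)\ne\Mo\right)\le\Pr(L_{\Mo}<1/s)+s\alpha .
$$
Taking the limit and then letting $s\to\infty$ finishes the proof.
\end{proof}

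\subsection{Necessary conditions for selection consistency}

We return to $\sigma=1$. The first result shows that the term $\sqrt d$ in Theorem~\ref{thm:cons}(a) is needed, up to the logarithm, when $m$ is of order $d$. So the dimension-free condition (b) cannot be extended to all benchmarks.

\begin{proposition}\label{prop:code}
There are universal constants $c,m_0>0$ with the following property. For every $X$ and $\bo$ with $m\ge m_0$ there is a benchmark $f$ such that
$$
\|f-\mu\|^2=\|\Pi_{\Mo}y-\mu\|^2+\sqrt m\quad\text{for all }y,
$$
and every fit with $\Pr_{\bo}(\delta=\Pi_{\Mo}y)\ge3/4$ has $\mathcal E(\delta,f)\ge c\,m^{1/4}$ at some parameter value.
\end{proposition}

\begin{proof}
We use a random spherical code, as in \citet{shannon}. Let $W$ be the range of $P-\Pi_{\Mo}$, let $z=(P-\Pi_{\Mo})y$ and let $b=m^{1/4}$. Take $\theta$ uniform on the sphere of radius $b$ in $W$. For fixed $z\ne0$, let $q=\Pr(\theta^Tz\ge\|z\|)$.

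The variable $b\,\theta^Tz/\|z\|$ has density $c_m(1-x^2/m)^{(m-3)/2}$, where $c_m\to(2\pi)^{-1/2}$. For large $m$ and $x\in[b,b+1/b]$, this is at least $c_m\exp(-x^2/2-x^4/(2m))$. Hence $q\ge c_1b^{-1}e^{-b^2/2}$ for a universal $c_1>0$.

Draw $N=\lceil1/q\rceil$ independent copies of $\theta$. At least one of them satisfies $\theta_i^Tz\ge\|z\|$ with probability at least $1-1/e$. Also $\Pr_{\bo}(\|z\|\ge\sqrt m-1)\ge1/2$ for large $m$. By Fubini's theorem we can fix $\theta_1,\ldots,\theta_N$ so that the event
$$
F=\left\{\max_i\theta_i^Tz\ge b^2-1\right\}
$$
has $\Pr_{\bo}(F)\ge0.3$. Let $\hat\imath$ be the smallest maximizing index, and put $f=\Pi_{\Mo}y+\theta_{\hat\imath}$. This benchmark has the stated loss.

Let $\Pr_i$ be the law of $y$ with mean $\mu+\theta_i$, which lies in the column space of $X$. Consider the event $F_i=F\cap\{\hat\imath=i,\ \delta=\Pi_{\Mo}y\}$. On $F_i$, and for this mean, the loss of $\delta$ exceeds that of $f$ by $b^2$. On $F_i$ we also have $d\Pr_i/d\Pr_{\bo}=\exp(\theta_i^Tz-b^2/2)\ge e^{b^2/2-1}$. So the average of the $N$ excesses is at least
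$$
\frac{b^2}N\sum_{i=1}^N\Pr_i(F_i)\ge\frac{b^2e^{b^2/2-1}}{N}\,(0.3-0.25)\ge c\,b .
$$
\end{proof}

The second result concerns least squares. It is a quantitative form of the argument of \citet{yang} and \citet{leeb}. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:hodges}
Let $M$ be a model with $k=|M|\ge1$ and $m_M=d-k\ge1$. Suppose that $\E\|\delta-\mu\|^2\le d+\eta$ at every parameter value. Suppose also that $\Pr(\delta\in V_M)\ge1-\alpha$ for all $\mu$ in some ball of $V_M$ with radius $\pi k$. Then
$$
\alpha\ge\Phi\left(-\sqrt{2(m_M+\eta+1)}\right).
$$
\end{proposition}

\begin{proof}
We may assume that $0<\alpha<1/2$. Take $\theta$ in the range of $P-\Pi_M$ with $\|\theta\|=\Phi^{-1}(1-\alpha)$. By the Neyman--Pearson lemma, for each $\mu$ in the ball the event $\{\delta\in V_M\}$ has probability at least $1/2$ under the mean $\mu+\theta$. So at this mean, the part of the risk orthogonal to $V_M$ is at least $\|\theta\|^2/2$.

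Now draw the $k$ orthonormal coordinates of $\mu$ independently around the centre of the ball. Use the density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, with $a=\pi\sqrt k$. Then $\mu$ stays in the ball, and each coordinate has prior Fisher information $1/k$. By the van Trees inequality \citep{gill}, the average risk in each coordinate is at least $1/(1+1/k)$. Adding both parts gives $k-1+\|\theta\|^2/2\le d+\eta$, which is the claim.
\end{proof}

Thus, if the risk is to stay within a constant of that of least squares, uniformly consistent selection over such a ball requires $m\to\infty$. We saw after Theorem~\ref{thm:cons} that the same condition is sufficient for SAMER with any consistent selector.

\section{Example}\label{sec:ex}

Consider one factor with $L$ levels and one observation per level, so that $n=d=L$ and $y_j=\mu_j+\varepsilon_j$. A balanced design reduces to this case through the standardized level means. Let $b=2\sqrt{\log L}$, so that $\max_j|\varepsilon_j|\le b$ with probability at least $1-2/L$. As the selector we apply the merging step of GLAMER to the $y_j$: sort them, and merge neighbours whose gap is at most $4b$.

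If distinct effects differ by more than $6b$, this selector is consistent. If instead $\mu_j=2bj$, then with high probability it merges all levels. The loss of the refit is then at least $b^2L(L^2-1)/3$, while least squares has risk $L$.

With the inputs of Proposition~\ref{prop:dom}, SAMER has risk below $L$ for every $\mu$. Suppose that there are $K\le L/2$ clusters, separated by more than $6b$, and that the effects are bounded by a power of $L$. Then SAMER still returns the oracle fit with probability tending to one. Proposition~\ref{prop:ball} adds a confidence ball with squared radius $K+O_P(\sqrt L)$.

The second run cannot be omitted. Let the $\mu_j$ be independent and uniform on $[0,2\lceil\sqrt L\rceil]$. Let the selector merge levels whose responses fall in the same interval $[2i,2i+2)$, and take $f=Py$, $\kappa=6\sqrt L$ and a fixed $\eta$. The residual sum of squares is at most $L$ and $|\hM|=o_P(L)$, so $U_{\hM}\le-L+o_P(L)$. On the other hand, the position of $y_j$ in its interval is uniform and independent of $\varepsilon_j$. The cluster means differ from the midpoints by $o_P(L)$ in total squared norm. So the refit has loss $(4/3+o_P(1))L$. The bound $U_{\hM}$ strongly favours the worse fit here, and only Step 2 rejects it.

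\section{Conclusion}

In the normal linear model, two runs of a selector are enough to protect its refit against predicting worse than a benchmark. The guarantee holds for every design and every parameter value, and it does not depend on the number of partitions searched. Selection consistency is kept whenever the true model beats the benchmark by the margins in Theorem~\ref{thm:cons}. When the check fails, SAMER returns the benchmark, which need not be sparse.

Our proofs use the normal density, so they do not cover general subgaussian errors or logistic regression. They concern the loss at the observed design points, and unknown variance is treated only for the least squares benchmark with $n\ge d+3$. The consistency statements are asymptotic, and we have not studied numerically how often SAMER accepts in samples of moderate size.

\begin{thebibliography}{99}

\bibitem[Baraud, 2004]{baraud}
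Baraud, Y. (2004). Confidence balls in Gaussian regression. {\em Annals of Statistics}, 32:528--551.

\bibitem[Baraud et~al., 2014]{bgh}
Baraud, Y., Giraud, C., and Huet, S. (2014). Estimator selection in the Gaussian setting. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 50:1092--1119.

\bibitem[Behdin et~al., 2026]{behdin}
Behdin, K., Benbaki, R., Radchenko, P., and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

\bibitem[Bellec, 2016]{bellec}
Bellec, P.~C. (2016). Aggregation of supports along the Lasso path. In {\em Conference on Learning Theory}.

\bibitem[Bellec and Zhang, 2021]{bellec-zhang}
Bellec, P.~C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. {\em Annals of Statistics}, 49:1864--1903.

\bibitem[Bondell and Reich, 2009]{bondell}
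Bondell, H.~D. and Reich, B.~J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. {\em Biometrics}, 65:169--177.

\bibitem[Evans and Gariepy, 1992]{evans}
Evans, L.~C. and Gariepy, R.~F. (1992). {\em Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[George, 1986]{george}
George, E.~I. (1986). Minimax multiple shrinkage estimation. {\em Annals of Statistics}, 14:188--205.

\bibitem[Gill and Levit, 1995]{gill}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1:59--79.

\bibitem[Leeb and P\"otscher, 2008]{leeb}
Leeb, H. and P\"otscher, B.~M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. {\em Journal of Econometrics}, 142:201--211.

\bibitem[Leung and Barron, 2006]{leung}
Leung, G. and Barron, A.~R. (2006). Information theory and mixing least-squares regressions. {\em IEEE Transactions on Information Theory}, 52:3396--3410.

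\bibitem[Li, 1989]{li}
Li, K.-C. (1989). Honest confidence regions for nonparametric regression. {\em Annals of Statistics}, 17:1001--1008.

\bibitem[Lounici et~al., 2011]{lounici}
Lounici, K., Pontil, M., van~de Geer, S., and Tsybakov, A.~B. (2011). Oracle inequalities and optimal inference under group sparsity. {\em Annals of Statistics}, 39:2164--2204.

\bibitem[Maj-Ka\'nska et~al., 2015]{dmr}
Maj-Ka\'nska, A., Pokarowski, P., and Prochenka, A. (2015). Delete or merge regressors for linear model selection. {\em Electronic Journal of Statistics}, 9:1749--1778.

\bibitem[Mikkelsen and Hansen, 2018]{mikkelsen}
Mikkelsen, F.~R. and Hansen, N.~R. (2018). Degrees of freedom for piecewise Lipschitz estimators. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 54:819--841.

\bibitem[Nowakowski et~al., 2021]{glamer}
Nowakowski, S., Pokarowski, P., and Rejchel, W. (2021). Group Lasso merger for sparse prediction with high-dimensional categorical data. arXiv:2112.11114.

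\bibitem[Nowakowski et~al., 2022]{pdmr}
Nowakowski, S., Pokarowski, P., Rejchel, W., and So{\l}tys, A. (2022). Improving Group Lasso for high-dimensional categorical data. arXiv:2210.14021.

\bibitem[Ramer, 1974]{ramer}
Ramer, R. (1974). On nonlinear transformations of Gaussian measures. {\em Journal of Functional Analysis}, 15:166--187.

\bibitem[Sclove et~al., 1972]{sclove}
Sclove, S.~L., Morris, C., and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. {\em Annals of Mathematical Statistics}, 43:1481--1490.

\bibitem[Shannon, 1959]{shannon}
Shannon, C.~E. (1959). Probability of error for optimal codes in a Gaussian channel. {\em Bell System Technical Journal}, 38:611--656.

\bibitem[Stein, 1981]{stein}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution. {\em Annals of Statistics}, 9:1135--1151.

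\bibitem[Stokell et~al., 2021]{stokell}
Stokell, B.~G., Shah, R.~D., and Tibshirani, R.~J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. {\em Journal of the Royal Statistical Society, Series B}, 83:579--611.

\bibitem[Tian, 2020]{tian}
Tian, X. (2020). Prediction error after model search. {\em Annals of Statistics}, 48:763--784.

\bibitem[Tibshirani, 2015]{tibshirani}
Tibshirani, R.~J. (2015). Degrees of freedom and model search. {\em Statistica Sinica}, 25:1265--1296.

\bibitem[Trippe et~al., 2024]{trippe}
Trippe, B.~L., Deshpande, S.~K., and Broderick, T. (2024). Confidently comparing estimates with the c-value. {\em Journal of the American Statistical Association}, 119:983--994.

\bibitem[Vaiter et~al., 2017]{vaiter}
Vaiter, S., Deledalle, C., Fadili, J., Peyr\'e, G., and Dossal, C. (2017). The degrees of freedom of partly smooth regularizers. {\em Annals of the Institute of Statistical Mathematics}, 69:791--832.

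\bibitem[Wang et~al., 2022]{wang}
Wang, W., Wu, S., Zhu, Z., Zhou, L., and Song, P. X.-K. (2022). Supervised homogeneity fusion: a combinatorial approach. arXiv:2201.01036.

\bibitem[Yang, 2005]{yang}
Yang, Y. (2005). Can the strengths of AIC and BIC be shared? {\em Biometrika}, 92:937--950.

\bibitem[Ye, 1998]{ye}
Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. {\em Journal of the American Statistical Association}, 93:120--131.

\bibitem[Yuan and Lin, 2006]{yuanlin}
Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. {\em Journal of the Royal Statistical Society, Series B}, 68:49--67.

\bibitem[Zhou and Hwang, 2005]{zhou}
Zhou, H.~H. and Hwang, J. T.~G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. {\em Annals of Statistics}, 33:101--125.

\bibitem[Zrnic and Fithian, 2024]{zrnic}
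Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. {\em Annals of Statistics}, 52:1227--1253.

\end{thebibliography}

\end{document}
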